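# Learning Variable Clusters under Hidden Factors without Condition Numbers and its Applications in Sparse Regression and Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustering the variables is a common remedy for strong correlation in high dimensional data, but the clusters must be learned from the same few samples. This work proves that they can be learned efficiently, however ill-conditioned the data are. The $P$ variables are assumed to form unknown blocks of size at most $g$, which are uncorrelated once $h$ unobserved factors are removed. The block covariances and the factor loadings are arbitrary. A polynomial time algorithm uses $\mathrm{poly}(g,h,\log P)$ unlabeled samples to estimate all but $\mathrm{poly}(g,h)\log P$ of the block covariances in relative spectral error. Greedy selection on the learned clusters then predicts any sub-Gaussian response nearly as well as the best $k$ variables do, from $O(gk\log P)+\mathrm{poly}(g,h,\log P)$ samples. No eigenvalue, incoherence or signal strength condition is needed. Without hidden factors, $O(g^2\log P)$ samples suffice to learn the clusters, and the exponent 2 is optimal under a known conjecture on sparse principal component analysis.**

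***Note to Practitioners*—Sensor variables often come in small groups of nearly dependent measurements, and all groups may respond to unrecorded influences such as lighting or batch effects. Useful information can then lie in small differences that pairwise correlations do not reveal. The method in this paper finds such groups, and determines their number and sizes from the data. The results are theoretical, and the constants have not been tuned for practical use.**

***Index Terms*—Discriminant regression (DR), Clustering, Hidden factors, Canonical correlation, Variable selection, Greedy algorithm.**

## NOMENCLATURE

| | |
|---|---|
| $N,\ P$ | Numbers of samples and variables, $P\ge2$ |
| $g,\ h,\ k$ | Bounds on block size, number of factors and sparsity, $1\le g,k\le P$ |
| $\mathbf X$ | $N\times P$ data matrix |
| $\mathbf\Sigma,\ \hat{\mathbf\Sigma}$ | $\mathbb E[\mathbf x\mathbf x^\top]$ and $\mathbf X^\top\mathbf X/N$ |
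| $B$ | A block of the unknown true partition |
| $G,\ \mathcal G$ | A learned cluster and the family of learned clusters |
| $S$ | Anchor variables, which are regressed out |
| $\mathbf M_{GG'},\ \mathbf M^S$ | Submatrix, and Schur complement after eliminating $S$ |
| $\rho_S,\ \hat\rho_S$ | Population and sample canonical correlations given $S$ |
| $e_S(G)$ | Exposure of $G$ to the hidden factors given $S$ |
| $\lVert w\rVert_0$ | Number of nonzero entries of $w$ |
| $\Phi$ | Standard normal distribution function |

## I. Introduction

Images, spectra and genomic measurements usually have many more variables than samples. DR extracts features from such data by regressing a label code $y$ on the variables $\mathbf x\in\mathbb R^P$, with the aim of minimizing the risk

$$
\mathcal R(w)=\mathbb E\,(y-w^\top\mathbf x)^2. \tag{1}
$$

Exhaustive search competes with the best $k$ variables from $O(k\log P)$ samples, whatever the covariance is. The standard guarantees for efficient methods, including the lasso and forward selection, deteriorate when a few variables are nearly linearly dependent.

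Shen, Xie and Kong [1] proposed clustered discriminant regression (CDR) for this situation. CDR forms disjoint clusters of variables by a greedy rule and extracts features from each cluster. Its guarantee concerns the training objective and becomes vacuous as the regularization tends to zero. The choice of the number of clusters and of their cardinalities is left open in [1]. Behind these issues lies a basic question: *if the variables do form clusters, can the clusters be learned efficiently, from $N\ll P$ samples, so well that the strength of the correlation no longer matters?*

The goal of this study is to answer this question for the model

$$
\mathbf\Sigma=\mathbf D+\mathbf A\mathbf A^\top, \tag{2}
$$

where $\mathbf D$ is block diagonal with unknown blocks of size at most $g$, and $\mathbf A\in\mathbb R^{P\times h}$ contains the loadings of unobserved factors. The second term is needed even without confounding, since clusters that predict the same label are correlated through it. The answer is affirmative and has two parts.

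(i) The block covariances can be learned in polynomial time from $\mathrm{poly}(g,h,\log P)$ samples, apart from a small exceptional set (Theorem 1). Some exceptions are unavoidable.

(ii) For every $\mathbf\Sigma$ of the form (2), a polynomial time algorithm nearly matches the risk of the best $k$ variables from $O(gk\log P)+\mathrm{poly}(g,h,\log P)$ samples (Theorem 3). For fixed $g$ and $h$, the leading term has the same order as for exhaustive search.

Neither the sample size nor the number of arithmetic operations depends on any eigenvalue of $\mathbf D$ or $\mathbf A\mathbf A^\top$.

Section II reviews earlier work, and Section III sets up the model. Section IV gives the algorithms and the main theorems. Sections V and VI treat classification and computational limits, and Section VII concludes. The proofs are in the appendices.

## II. Research Background

Work on variable clustering is summarized in Section II-A and work on ill-conditioned regression in Section II-B. Section II-C describes what remained open.

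### A. Variable Clustering and Factor Models

Bühlmann *et al.* [2] merge variables by canonical correlation before applying the group lasso, and prove consistency under a separation condition. Their merging step is the starting point of this paper. On its own it cannot distinguish dependence inside a block from dependence caused by a common factor. Devijver and Gallopin [3] select a block diagonal covariance by thresholding, with guarantees for bounded eigenvalues.

For a low rank term plus a sparse term, Fan *et al.* [4] assume pervasive factors and a well-conditioned remainder. Chandrasekaran *et al.* [5] assume incoherence and a sample size at least proportional to $P$.

### B. Sparse Regression with Correlated Variables

Guarantees for forward selection depend on sparse eigenvalues or on the submodularity ratio [6]. For general fixed designs, some dependence of this kind is unavoidable for efficient estimators with $k$-sparse output, under a complexity assumption [7].

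Kelner, Koehler, Meka and Rohatgi remove the dependence for several structured designs. These include graphical models of small treewidth when the graph is given [8], and known covariances with few outlying eigenvalues [9]. The closest result is their rescaled lasso [10]. It handles an unknown $\mathbf\Sigma$ of the form (2) with *diagonal* $\mathbf D$, and its sample bound is quadratic in $k$. Computational lower bounds from sparse principal component analysis (PCA) with a negative spike appear in [10], [11].

### C. Research Gap Identification

Rescaling single variables cannot remove near dependencies inside many blocks. Whitening the blocks can, but searching for them by enumeration takes time $P^{\Omega(g)}$. The estimators in Section II-A avoid enumeration through assumptions that fail for general instances of (2). No algorithm with polynomial time and $\mathrm{poly}(g,h,k,\log P)$ samples appears to have been known for this model, even with one hidden factor.

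## III. Proposed Method

Section III-A states the assumptions. Section III-B introduces the two quantities on which the method is based.

### A. Clustered Factor Model

Let $\mathcal M(g,h)$ be the set of matrices (2) in which $\mathbf D\succ0$ is block diagonal with respect to some partition of $[P]$ into *blocks* of size at most $g$. The algorithms know only $g$ and $h$.

A random vector $\zeta$ is called *regular* if the sub-Gaussian norm of $v^\top\zeta$ is at most $\nu\,(\mathbb E(v^\top\zeta)^2)^{1/2}$ for every $v$. This property is preserved by linear maps, so it does not restrict conditioning. Gaussian vectors have it with an absolute constant $\nu$. Throughout, the samples are independent copies of a regular vector, and $C$, $C_0$, $c$ are positive constants that depend only on $\nu$.

The only external result used is [12, Theorem 5.39]. It states that the singular values of an $N\times n$ matrix with independent isotropic sub-Gaussian rows lie in $\sqrt N\pm(C\sqrt n+t)$ with probability at least $1-2e^{-ct^2}$. Apply it to every whitened subvector, with $t$ a large multiple of $\sqrt{n\log P}$, and take a union bound. Put $\delta_n=C_0\sqrt{n\log P/N}$. With probability at least $1-P^{-2}$,

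$$
(1-\delta_n)\,v^\top\mathbf\Sigma v\le v^\top\hat{\mathbf\Sigma}v\le(1+\delta_n)\,v^\top\mathbf\Sigma v \tag{3}
$$

for all $n$ with $\delta_n<1$ and all $v$ with $\|v\|_0\le n$. The same holds for a regular pair $(\mathbf x,y)$ in place of $\mathbf x$. Since (3) is uniform, the same samples can be reused in every step.

### B. Canonical Correlation and Exposure

A *cluster* is a nonempty set of at most $g$ variables outside an *anchor set* $S$. Two clusters are *linked* if some block meets both. In a family of disjoint clusters, each is linked to at most $g^2$ members, including itself. For disjoint clusters define

$$
\rho_S(G,G')=\max_{u,v\ne0}\frac{u^\top\mathbf\Sigma^S_{GG'}v}{\sqrt{u^\top\mathbf\Sigma^S_{GG}u}\,\sqrt{v^\top\mathbf\Sigma^S_{G'G'}v}},
$$

and define $\hat\rho_S$ in the same way from $\hat{\mathbf\Sigma}$.

**Lemma 1.** *Suppose that (3) holds and $\delta=\delta_{|S|+n}<1$. Then $v^\top\hat{\mathbf\Sigma}^Sv$ lies within a factor $1\pm\delta$ of $v^\top\mathbf\Sigma^Sv$ whenever $\|v\|_0\le n$. Moreover, $|\hat\rho_S(G,G')-\rho_S(G,G')|\le4\delta$ whenever $|G|+|G'|\le n$.*

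*Proof:* Given in APPENDIX A. ∎

Put $\mathbf F^S=\mathbf\Sigma^S-\mathbf D^S$. The *exposure* of a cluster is the largest fraction of its remaining variance that is due to the factors:

$$
e_S(G)=\max_{v\ne0}\frac{v^\top\mathbf F^S_{GG}v}{v^\top\mathbf\Sigma^S_{GG}v}.
$$

Exposure is not observable and is used only in the analysis.

**Lemma 2.** *Let $\mathbf\Sigma\in\mathcal M(g,h)$.*

*(a) $\mathbf F^S$ is positive semidefinite and has rank at most $h$.*

*(b) If $G$ and $G'$ are not linked, then $\mathbf\Sigma^S_{GG'}=\mathbf F^S_{GG'}$ and $\rho_S(G,G')\le\sqrt{e_S(G)\,e_S(G')}$.*

*(c) If $S'\supseteq S$ and no block meets both $G$ and $S'\setminus S$, then $e_{S'}(G)\le e_S(G)$.*

*(d) Draw $m$ clusters independently and uniformly from a family $\mathcal V$ of disjoint clusters, and add them to $S$ to form $S'$. The expected number of $G\in\mathcal V$ that are linked to no drawn cluster and satisfy $e_{S'}(G)>\tau$ is at most $h|\mathcal V|/(m\tau)$.*

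*Proof:* Given in APPENDIX A. ∎

Conditioning on random variables to reduce correlation is a known device [13]. The exchangeability argument for part (d), and its use for repeated halving, follow [14].

The factors cannot simply be removed once at the start. Let $z,\xi_1,\xi_2,\xi_3$ be independent standard normal variables, let $\alpha$ be tiny, and consider the block

$$
x_1=\xi_1,\qquad x_2=\xi_1+\alpha\xi_2,\qquad x_3=\xi_2+\alpha z+\alpha^2\xi_3 .
$$

The variable $x_3$ appears unrelated to the others until $x_1$ and $x_2$ have been merged. The factor $z$ appears only after all three have been merged. At that point the cluster is almost perfectly correlated with every other cluster of this kind. The proposed method therefore alternates between choosing anchors and merging.

## IV. Proposed Algorithms

Both algorithms below use polynomially many arithmetic operations and square roots. They stop if a required inverse does not exist, which does not happen on the events considered in the proofs.

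### A. Learning the Clusters

For $h\ge1$ and $\epsilon\in(0,1]$, set

$$
\theta=\frac{\epsilon}{8g},\quad\tau=\frac{\theta}{3h},\quad m=\Big\lceil\frac{12h}{\tau}\Big\rceil,\quad R=\lceil14\log P\rceil,\quad s=7g^4mR. \tag{4}
$$

Each phase of Algorithm 1 draws anchors from a shrinking family $\mathcal V$. A cluster stays in $\mathcal V$ only if it has more correlated partners than the blocks can explain.

---

**Algorithm 1** Anchored clustering

**Input:** $\mathbf X,g,h,\epsilon$.

**Initialization:** $S=\emptyset$, $\mathcal G$ consists of all singletons, and no pair of clusters is *settled*.

Perform $g$ phases, each consisting of Steps 1–3.

1. Set $\mathcal V=\mathcal G$. Repeat $R$ times, stopping if $\mathcal V$ is empty:
   - (a) Draw $m$ clusters independently and uniformly from $\mathcal V$. Add their variables to $S$, and delete them from $\mathcal V$ and $\mathcal G$.
   - (b) Let $H$ be the graph on $\mathcal V$ whose edges are the pairs with $\hat\rho_S>2\tau$. Choose an edge-maximal subgraph $H'$ with all degrees at most $2g^2$.
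   - (c) *Release* from $\mathcal V$ every cluster whose degree in $H'$ is less than $2g^2$. Released clusters stay in $\mathcal G$.
2. Declare settled every pair in $\mathcal G$ with $\hat\rho_S\le2\theta$. A pair stays settled as long as both of its clusters are unchanged.
3. Choose a maximal matching among the unsettled pairs with $|G|+|G'|\le g$, and merge each matched pair.

**Output:** $S$, $\mathcal G$, and the block diagonal matrix $\hat{\mathbf D}$ with blocks $\hat{\mathbf\Sigma}^S_{GG}$, $G\in\mathcal G$.

---

**Theorem 1.** *Let $\mathbf\Sigma\in\mathcal M(g,h)$ with $h\ge1$, and let $N\ge C\epsilon^{-3}g^5h^4\log^2P$. With probability at least $1-1/P$, there is a family of* clean *blocks that covers all but at most $s=O(\epsilon^{-1}g^5h^2\log P)$ variables and has the following property. Every clean block $B$ is disjoint from $S$, is a union of clusters of $\mathcal G$, and satisfies*

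$$
(1-\epsilon)\,\hat{\mathbf D}_{BB}\preceq\mathbf D_{BB}\preceq(1+\epsilon)\,\hat{\mathbf D}_{BB}. \tag{5}
$$

*In particular, $B$ is itself a cluster if every split of $B$ in two has canonical correlation greater than $\epsilon$ under $\mathbf D$.*

*Proof:* Given in APPENDIX B. ∎

The error in (5) is relative, so even the directions of smallest variance are estimated accurately. An exceptional set is necessary. In each of $h$ blocks, an arbitrarily large rank one term can be moved between $\mathbf D$ and $\mathbf A\mathbf A^\top$ without changing $\mathbf\Sigma$.

When $h=0$, no anchors are needed. The merging procedure of [2] then suffices, provided that its threshold grows with the cluster sizes.

**Theorem 2.** *Let $\mathbf\Sigma\in\mathcal M(g,0)$, $\epsilon\in(0,1]$ and $N\ge C\epsilon^{-2}g^2\log P$. Put $S=\emptyset$. Starting from singletons, merge two clusters as long as some pair satisfies*

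$$
|G|+|G'|\le g\quad\text{and}\quad\hat\rho_\emptyset(G,G')>\frac{\epsilon}{4g}\sqrt{|G||G'|}. \tag{6}
$$

*With probability at least $1-P^{-2}$, every block is a union of clusters and satisfies (5).*

*Proof:* Given in APPENDIX C. ∎

### B. Regression on the Learned Clusters

The exceptional variables of Theorem 1 are not identified, and the response may depend on exactly those variables. Algorithm 2 first flags the clusters that are nearly explained by the others. This test is similar in spirit to the rescaling test of [10]. It then applies forward-backward selection [15] to the remaining clusters.

Run Algorithm 1 with accuracy $1/4$, and take $s$ from (4). If $h=0$, use Theorem 2 with accuracy $1/4$ and put $s=0$. Project the columns of $\mathbf X$ and the response vector onto the orthogonal complement of the anchor columns. Give $\mathbb R^N$ the inner product $\langle u,v\rangle=u^\top v/N$. Let $\mathcal H_G$ be the span of the projected columns of $G$, and fix an orthonormal basis of each $\mathcal H_G$.

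A *forward step* adds to the current regression the space $\mathcal H_G$ that reduces the squared residual most. For a target accuracy $\epsilon\in(0,1]$, set

$$
\Lambda=\sqrt{2k}+2s,\qquad\gamma=\frac{\epsilon}{4\Lambda^2},\qquad q=\lceil9/\gamma\rceil,
$$

$$
t=\lceil16(s+\sqrt q)^2\rceil,\qquad I=\lceil(k+1)(14+2\log(k\Lambda))/\gamma\rceil .
$$

---

**Algorithm 2** Greedy regression on the learned clusters

**Initialization:** the flagged family $\mathcal F$ and the selected family $\mathcal T$ are empty.

1. For an unflagged cluster $G$ and a basis vector $f$ of $\mathcal H_G$, regress $f$ on the flagged clusters and the other basis vectors of $\mathcal H_G$. Continue with $t$ forward steps over the clusters other than $G$. Flag $G$ if the squared residual is less than $1/2$. Repeat until no pair $(G,f)$ produces a new flag.
2. Let $E(\mathcal T)$ be the squared residual of the response on $\mathcal F\cup\mathcal T$. Repeat $I$ times:
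   - (a) While some $G\in\mathcal T$ has $E(\mathcal T\setminus\{G\})\le(1+\gamma)E(\mathcal T)$, remove it.
   - (b) If $|\mathcal T|<q$, add an unflagged cluster by a forward step.

**Output:** the least squares coefficients $\hat w$ on the original variables of $S$, $\mathcal F$ and $\mathcal T$, for the visited family $\mathcal T$ with the smallest $E(\mathcal T)$.

---

The main result is the following.

**Theorem 3.** *Let $(\mathbf x,y)$ be regular with $\mathbf\Sigma\in\mathcal M(g,h)$, $h\ge0$. Suppose that*

$$
N\ge C\epsilon^{-3}\big(gk+g^2+g^{11}h^4\log^2P\big)\log P. \tag{7}
$$

*Then, with probability at least $1-1/P$,*

$$
\mathcal R(\hat w)\le(1+3\epsilon)\min_{\|w\|_0\le k}\mathcal R(w).
$$

*Proof:* Given in APPENDIX D. ∎

No linear model for $y$ is assumed, so many disjoint groups of variables may predict it equally well. The bound has no additive error. In particular, a noiseless $k$-sparse model is recovered exactly. The theorem is new even for $g=1$, where it replaces the quadratic dependence on $k$ in [10] by a linear one, at the price of an additive term in $h$ and $\log P$.

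## V. Applications in Classification

Consider two equally likely Gaussian classes with common covariance $\mathbf W$ and mean difference $\mu$. The *separation* of a direction $w$ is $w^\top\mu/\sqrt{w^\top\mathbf Ww}$. Let $\Delta_k$ be its maximum over $\|w\|_0\le k$, and put $\Delta=\Delta_P$. The best rule on $k$ variables has error $\Phi(-\Delta_k/2)$, and the Bayes error is $\Phi(-\Delta/2)$.

### A. Classification with Hidden Factors

**Corollary 1.** *Let the labels be $y=\pm1$, let the class means be $\pm\mu/2$, and let $\mathbf W\in\mathcal M(g,h)$. Suppose that $\Delta_k\ge2$, $\epsilon<1/6$, and (7) holds with $h+1$ in place of $h$. Run the algorithms with $h+1$ factors. With probability at least $1-1/P$, the rule $\mathrm{sign}(\hat w^\top\mathbf x)$ has error at most $\Phi(-\sqrt{1-6\epsilon}\,\Delta_k/2)$.*

*Proof:* Given in APPENDIX E. ∎

### B. One Feature from Each Cluster

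Without hidden factors, no sparsity is needed. Take $N/2$ samples from each class, with $N$ divisible by 4. Apply Theorem 2 to the $N/2$ differences of disjoint pairs from the same class, divided by $\sqrt2$. Let $\hat\mu$ and $\hat c$ be the difference and the midpoint of the two sample means. In the manner of CDR, extract one Fisher score from each cluster:

$$
F_G(\mathbf x)=\hat\mu_G^\top\hat{\mathbf D}_{GG}^{-1}(\mathbf x-\hat c)_G .
$$

**Corollary 2.** *Let $\mathbf W\in\mathcal M(g,0)$, $\epsilon<1/7$ and $N\ge C\epsilon^{-2}(g^2\log P+P/\Delta^2)$. With probability at least $1-1/P$, the rule $\mathrm{sign}\sum_GF_G$ has error at most $\Phi(-(1-7\epsilon)\Delta/2)$.*

*Proof:* Given in APPENDIX E. ∎

If every block alone achieves separation at least 1, then $\Delta^2\ge P/g$. In that case $O(\epsilon^{-2}g^2\log P)$ samples attain the Bayes error exponent up to a factor $1-O(\epsilon)$, with the number and sizes of the clusters chosen by (6).

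## VI. Computational Limits

The terms of (7) that do not involve $k$ cannot simply be dropped. The reduction below is that of [10], [11]. The additional observation is that its hard instances belong to $\mathcal M(g,h)$.

**Proposition 1.** *Let $2\le n=g(h+1)\le P$. Suppose that a polynomial time algorithm uses $N$ samples and achieves $\mathcal R(\hat w)\le4\min_{\|w\|_0\le n}\mathcal R(w)$ with probability $0.9$, for every centered Gaussian $(\mathbf x,y)$ with $\mathbf\Sigma\in\mathcal M(g,h)$. Then a polynomial time test with $N+O(\log P)$ samples distinguishes, with probability $0.8$,*

$$
\mathcal N(0,\mathbf I_{P+1})\quad\text{from}\quad\mathcal N\Big(0,\ \mathbf I_{P+1}-\big(1-\tfrac1{10n}\big)vv^\top\Big),
$$

*where $v$ is any unknown vector whose nonzero entries are $n$ values $\pm n^{-1/2}$.*

*Proof:* Given in APPENDIX E. ∎

This testing problem is conjectured to require $n^{2-o(1)}$ samples in polynomial time when $P$ is a sufficiently large polynomial in $n$. Low-degree lower bounds support the conjecture [10], [11]. If it holds, an additive term of order at least $(g(h+1))^{2-o(1)}$ is needed when $h$ is large. The exponent 2 in Theorem 2 is then also optimal, because an estimate satisfying (5) with $\epsilon=1/2$ solves the test for $h=0$.

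## VII. Conclusion

Unknown clusters of variables can be learned from few samples under arbitrary dependence within the clusters and arbitrary hidden factors. Greedy selection on the learned clusters competes with the best subset of variables, and no condition number enters its guarantee.

Three questions remain. First, for $h\ge1$ there is a gap between the term $g^{11}h^4$ in (7) and the conditional lower bound of order $g^2h^2$. Second, the proofs tolerate only the small departures from (2) that can be absorbed into (3), and a constant factor spectral perturbation is not covered. Third, it is open whether the result extends to unknown hierarchies of clusters, which would include graphical models of small treewidth with an unknown graph.

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* The value $v^\top\mathbf M^Sv$ is the minimum of the quadratic form of $\mathbf M$ over all extensions of $v$ to the coordinates in $S$. Hence (3) gives the first claim.

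Next, $1+\rho_S(G,G')$ is the maximum of

$$
\frac{(u+v)^\top\mathbf\Sigma^S(u+v)}{u^\top\mathbf\Sigma^Su+v^\top\mathbf\Sigma^Sv}
$$

over $u$ supported on $G$ and $v$ supported on $G'$. So each of $1+\rho_S$ and $1+\hat\rho_S$ is at least $(1-\delta)/(1+\delta)\ge1-2\delta$ times the other. Both are at most 2, so they differ by at most $4\delta$. ∎

*Proof of Lemma 2:* The statements concern matrices only, so we may take $\mathbf x=\mathbf Az+\xi$ with independent $z\sim\mathcal N(0,\mathbf I_h)$ and $\xi\sim\mathcal N(0,\mathbf D)$. Gaussian conditioning gives $\mathrm{Cov}(z\mid\mathbf x_S)=\mathbf\Omega_S^{-1}$, where

$$
\mathbf\Omega_S=\mathbf I_h+\sum_B\mathbf J(S\cap B),\qquad\mathbf J(T)=\mathbf A_T^\top\mathbf D_{TT}^{-1}\mathbf A_T\succeq0 .
$$

Here $\mathbf A_T$ consists of the rows in $T$. Conditioning reduces covariance, so $\mathbf\Omega_S$ increases with $S$.

Given $(\mathbf x_S,z)$, the remaining variables have covariance $\mathbf D^S$. Their mean is $\mathbf A^Sz$ plus a function of $\mathbf x_S$, where $\mathbf A^S=\mathbf A_{S^c}-\mathbf D_{S^cS}\mathbf D_{SS}^{-1}\mathbf A_S$. The law of total covariance gives

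$$
\mathbf F^S=\mathbf A^S\mathbf\Omega_S^{-1}(\mathbf A^S)^\top,
$$

which proves (a). The matrix $\mathbf D^S$ is block diagonal, so (b) follows from the Cauchy–Schwarz inequality for $\mathbf F^S$.

The entries of $\mathbf D^S$ and the rows of $\mathbf A^S$ in a block $B$ depend on $S$ only through $S\cap B$. In (c), therefore, $\mathbf D^{S'}_{GG}=\mathbf D^S_{GG}$ and $\mathbf F^{S'}_{GG}\preceq\mathbf F^S_{GG}$, which proves the claim.

For (d), draw $m+1$ clusters $G_0,\dots,G_m$. Let $S_+$ be the union of $S$ with all of them, and let $S_a$ be this union with the $a$th draw omitted. Call $a$ *isolated* if $G_a$ is linked to none of the other draws. Put $\mathbf J_a=\mathbf\Omega_{S_+}-\mathbf\Omega_{S_a}\succeq0$.

The matrix $\mathbf J_a$ is at most the sum of $\mathbf J(S_+\cap B)$ over the blocks that meet $G_a$. Isolated draws meet disjoint sets of blocks, so

$$
\sum_{a\text{ isolated}}\mathbf J_a\preceq\mathbf\Omega_{S_+}.
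$$

For isolated $a$, the exposure $e_{S_a}(G_a)$ is the squared canonical correlation between $\mathbf x_{G_a}$ and $z$ given $\mathbf x_{S_a}$. Computing it from the side of $z$ gives

$$
e_{S_a}(G_a)=\max_{u\ne0}\Big(1-\frac{u^\top\mathbf\Omega_{S_+}^{-1}u}{u^\top\mathbf\Omega_{S_a}^{-1}u}\Big)=\lambda_{\max}(\mathbf\Omega_{S_+}^{-1}\mathbf J_a)\le\mathrm{Tr}(\mathbf\Omega_{S_+}^{-1}\mathbf J_a).
$$

These exposures sum to at most $h$, so at most $h/\tau$ of them exceed $\tau$. By exchangeability, the probability that $0$ is isolated and $e_{S_0}(G_0)>\tau$ is at most $h/((m+1)\tau)$. Multiplying by $|\mathcal V|$ proves (d). ∎

## APPENDIX B
## PROOF OF THEOREM 1

*Proof:* At all times $|S|\le g^2mR$. The sample size ensures $4\delta_n\le\tau$ for $n=g^2mR+2g$. Fix data that satisfy (3). By Lemma 1, every correlation computed by the algorithm satisfies

$$
|\hat\rho_S-\rho_S|\le\tau. \tag{8}
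$$

**Step 1: The family $\mathcal V$ shrinks.** Consider one round, starting with $V=|\mathcal V|$. Let $\mathcal U$ consist of the members of $\mathcal V$ whose exposure exceeds $\tau$ after the draws. At most $mg^2$ clusters are linked to a drawn cluster. Lemma 2(d) bounds the expected number of other members of $\mathcal U$ by $V/12$. With probability at least $1/2$, therefore, $|\mathcal U|\le mg^2+V/6$.

By (8) and Lemma 2(b), an edge of $H$ between unlinked clusters has an endpoint in $\mathcal U$. An unreleased cluster outside $\mathcal U$ has $2g^2$ edges in $H'$, so at least $g^2$ of them end in $\mathcal U$. Each member of $\mathcal U$ has at most $2g^2$ edges in $H'$. Hence at most $3|\mathcal U|$ clusters remain in $\mathcal V$.

The integer $Z=\max(|\mathcal V|-6mg^2,0)$ thus never increases, and in each round it is at least halved with conditional probability at least $1/2$. After $R$ rounds,

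$$
\Pr(Z>0)\le\mathbb EZ\le P(3/4)^R\le P^{-3}.
$$

From now on, assume that Step 1 of the algorithm ends with $|\mathcal V|\le6mg^2$ in all $g$ phases. Together with (3), this fails with probability at most $2P^{-2}\le1/P$.

**Step 2: Few clusters remain exposed.** We claim that at most $3g^2h$ of the clusters released in one round have exposure greater than $\theta$ at that time.

By maximality, every edge of $H$ between two released clusters belongs to $H'$. A released cluster is therefore adjacent to fewer than $2g^2$ released clusters, and it is linked to at most $g^2$. If the claim failed, greedy choice would give $h+1$ clusters with exposure above $\theta$ that are pairwise unlinked and nonadjacent.

Choose vectors $v_0,\dots,v_h$ supported on them, with $v_a^\top\mathbf\Sigma^Sv_a=1$ and $v_a^\top\mathbf F^Sv_a>\theta=3h\tau$. For $a\ne b$, Lemma 2(b) and (8) give

$$
|v_a^\top\mathbf F^Sv_b|=|v_a^\top\mathbf\Sigma^Sv_b|\le3\tau .
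$$

The matrix $(v_a^\top\mathbf F^Sv_b)$ is then strictly diagonally dominant and has rank $h+1$. This contradicts Lemma 2(a) and proves the claim.

Call a cluster *exposed* in a phase if its exposure exceeds $\theta$ after all draws of that phase. By Lemma 2(c), an exposed cluster is still in $\mathcal V$, or had exposure above $\theta$ when released, or is linked to a cluster drawn in that phase. The number of exposed clusters is at most

$$
6mg^2+3g^2hR+mg^2R\le3mg^2R .
$$

**Step 3: Few blocks are spoiled.** In each phase, declare a block *spoiled* if it meets a drawn cluster, an exposed cluster, or the matching partner of an exposed cluster. A block that is never spoiled is *clean*.

By induction, every block not yet spoiled is a union of clusters. Indeed, suppose that a cluster $G$ inside such a block $B$ is matched with $G'$, and that $B$ is not spoiled in this phase. Then neither cluster is exposed. The pair is unsettled, so $\rho_S(G,G')>2\theta-\tau>\theta$. By Lemma 2(b) the two clusters are linked, and hence $G'\subseteq B$.

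It follows that each cluster spoils at most one new block. At most $mR+6mg^2R\le7mg^2R$ blocks are spoiled in each phase. Over $g$ phases, they contain at most $7g^4mR=s$ variables.

**Step 4: Clean blocks satisfy (5).** Let $B$ be clean. At most $g-1$ merges occur inside $B$, so in some phase no cluster of $B$ is matched. Every pair inside $B$ meets the size constraint. By maximality of the matching, all such pairs are settled in that phase, and the clusters of $B$ never change again.

Take two final clusters $G,G'\subseteq B$, and let $S$ be the anchor set at the time when they were settled. Neither was exposed then, and $\mathbf D^S_{BB}=\mathbf D_{BB}$. For vectors $u,v$ supported on $G,G'$ with unit $\mathbf\Sigma^S$ norm,

$$
|u^\top\mathbf Dv|\le(2\theta+\tau)+\theta\le\tfrac{10}{3}\theta,\qquad u^\top\mathbf Du,\ v^\top\mathbf Dv\ge1-\theta\ge\tfrac78 .
$$

Their canonical correlation under $\mathbf D$ is therefore at most $4\theta=\epsilon/(2g)$. Since $B$ contains at most $g$ clusters, every $v$ supported on $B$ satisfies

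$$
\Big|v^\top\mathbf Dv-\sum_{G\subseteq B}v_G^\top\mathbf D_{GG}v_G\Big|\le\frac\epsilon2\sum_{G\subseteq B}v_G^\top\mathbf D_{GG}v_G .
$$

The final clusters of $B$ are present and not exposed in the last phase. For the final $S$, this gives $(1-\theta)\mathbf\Sigma^S_{GG}\preceq\mathbf D_{GG}\preceq\mathbf\Sigma^S_{GG}$. By Lemma 1, $\hat{\mathbf D}_{GG}$ is within a factor $1\pm\theta$ of $\mathbf\Sigma^S_{GG}$. Since $\theta\le\epsilon/8$,

$$
\frac{(1-\epsilon/2)(1-\theta)}{1+\theta}\ge1-\epsilon,\qquad\frac{1+\epsilon/2}{1-\theta}\le1+\epsilon,
$$

and (5) follows.

Finally, suppose that $B$ splits into two nonempty unions of clusters. Let $u,v$ have unit $\mathbf D$ norm and attain the canonical correlation $\rho$ of this split. The vectors $u+v$ and $u-v$ have the same $\hat{\mathbf D}$ norm. Then (5) gives $(1+\rho)(1-\epsilon)\le(1-\rho)(1+\epsilon)$, that is, $\rho\le\epsilon$. ∎

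## APPENDIX C
## PROOF OF THEOREM 2

*Proof:* Assume (3). The sample size ensures $\delta_n\le\epsilon\sqrt n/(24g)$. Clusters inside different blocks have $\rho_\emptyset=0$. Since $|G|+|G'|\le2|G||G'|$, Lemma 1 gives $\hat\rho_\emptyset\le\epsilon\sqrt{2|G||G'|}/(6g)$ for such a pair, which is below the threshold in (6). So every merge occurs inside a block.

At termination, no two clusters of a block $B$ satisfy (6). For $v$ supported on $B$, put $a_G^2=v_G^\top\hat{\mathbf\Sigma}_{GG}v_G$ with $a_G\ge0$. Then

$$
\Big|v^\top\hat{\mathbf\Sigma}v-\sum_Ga_G^2\Big|\le\frac\epsilon{4g}\Big(\sum_{G\subseteq B}\sqrt{|G|}\,a_G\Big)^2\le\frac\epsilon4\sum_Ga_G^2 .
$$

Combining this with (3) and $\delta_g\le\epsilon/24$ proves (5). ∎

## APPENDIX D
## PROOF OF THEOREM 3

The following standard estimate for greedy approximation [16] is proved for completeness. Write $\Pi_G$ for the orthogonal projection onto $\mathcal H_G$. Adding $G$ to a regression with residual $r$ reduces the squared residual by at least $\|\Pi_Gr\|^2$.

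**Lemma 3.** *Let $f=u+u_0+\sum_Gu_G$. Suppose that $u_0$ lies in the starting space, the sum is over available clusters, $u_G\in\mathcal H_G$, and $\sum_G\|u_G\|\le b$ with $b>0$. After $t$ forward steps, the residual of $f$ satisfies $\|r\|^2\le\|u\|^2+4b^2/t$.*

*Proof:* At every step,

$$
\|r\|^2=\langle r,f\rangle\le\tfrac12(\|r\|^2+\|u\|^2)+b\max_G\|\Pi_Gr\|.
$$

If $a=\|r\|^2-\|u\|^2$ is positive, the next step reduces it by at least $a^2/(4b^2)$. So $1/a$ increases by at least $1/(4b^2)$ in each step for as long as $a$ stays positive. ∎

*Proof of Theorem 3:* Put $n=s+g(t+s+1)+1=O(g(k+s^2)/\epsilon)$. Condition (7) ensures $\delta:=\delta_n\le\epsilon/3$, and it implies the sample condition of Theorem 1 or 2 at accuracy $1/4$. By the proofs of those theorems, their conclusions and (3) for $(\mathbf x,y)$ hold together with probability at least $1-1/P$. Assume this event, and note that $|S|\le s$.

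Call a cluster *good* if it lies in a clean block, and *bad* otherwise. When $h=0$, all blocks count as clean. The bad clusters contain at most $s$ variables in total.

**Step 1: Good clusters cannot be canceled.** Let $u=\sum_Gu_G$, with $u_G\in\mathcal H_G$ and at most $t+s+1$ nonzero terms. Let $v$ be the corresponding vector of coefficients on the variables. Lemma 1, Lemma 2(a) and (5) give

$$
\|u\|^2=v^\top\hat{\mathbf\Sigma}^Sv\ge\frac23\,v^\top\mathbf D^Sv\ge\frac23\sum_{B\text{ clean}}v_B^\top\mathbf D_{BB}v_B\ge\frac12\sum_{G\text{ good}}\|u_G\|^2. \tag{9}
$$

**Step 2: Flagging controls the bad clusters.** By induction, only bad clusters are flagged. Indeed, while $|\mathcal F|\le s$, the residual in a test of $(G,f)$ involves at most $t+s+1$ clusters. Its component in $\mathcal H_G$ has norm at least 1. If $G$ is good, (9) shows that the squared residual is at least $1/2$.

Now let flagging be complete, and let $u=\sum_Gu_G$ have at most $2q$ nonzero terms. Expand the terms in the fixed bases. We claim that every coefficient in an unflagged bad cluster has absolute value at most $2\|u\|$.

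If not, rescale $u$ so that the largest such coefficient in absolute value equals 1 and $\|u\|<1/2$. Let it belong to the basis vector $f$ of $G$. By (9) and the Cauchy–Schwarz inequality,

$$
\sum_{G'\notin\mathcal F,\ G'\ne G}\|u_{G'}\|\le s+\sqrt{2q}\cdot\sqrt2\,\|u\|\le s+\sqrt q .
$$

Solve the expansion of $u$ for $f$ and apply Lemma 3. The test of $(G,f)$ leaves a squared residual less than $1/4+1/4$. Then $G$ would have been flagged, which proves the claim.

The claim and (9) imply that, for every such $u$ and every family $\mathcal T^*$ of at most $k$ unflagged clusters,

$$
\sum_{G\in\mathcal T^*}\|u_G\|\le(\sqrt{2k}+2s)\|u\|=\Lambda\|u\|. \tag{10}
$$

**Step 3: Each selection round makes progress.** Let $w^*$ minimize $\mathcal R$ subject to $\|w\|_0\le k$, and let $\mathcal T^*$ consist of the unflagged clusters that meet its support. Write $r^*$ for the residual on $\mathcal F\cup\mathcal T^*$, put $\sigma=\|r^*\|$, and write the fitted vector as $\sum_Gp_G^*$. Then $\sigma^2$ is at most the sample risk of $w^*$.

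Suppose, for a contradiction, that every visited family has $E=E(\mathcal T)>(1+\epsilon)\sigma^2$. Write $r$ for its residual and $\sum_Gp_G$ for its fitted vector. Since $|\mathcal T|\le q$ and $k+s\le\Lambda^2\le1/(4\gamma)$, the family $\mathcal F\cup\mathcal T\cup\mathcal T^*$ has at most $2q$ members. Thus (9) and (10) apply to

$$
r-r^*=\sum_G(p_G^*-p_G),\qquad\|r-r^*\|\le2\sqrt E. \tag{11}
$$

Removing $G$ increases $E$ by at most $\|p_G\|^2$. When no removal is possible, every $G\in\mathcal T$ therefore has $\|p_G\|^2>\gamma E$. By (9) and (11), fewer than $8/\gamma$ good clusters lie in $\mathcal T\setminus\mathcal T^*$. Hence $|\mathcal T|<8/\gamma+k+s<q$, and a forward step follows.

Let $r'$ be the residual on $\mathcal F\cup\mathcal T\cup\mathcal T^*$, and put $u=r-r'$. Then $\|u\|^2=E-\|r'\|^2\ge E-\sigma^2\ge\epsilon E/2$. The vector $r$ is orthogonal to the spaces of $\mathcal F\cup\mathcal T$, so (10) gives

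$$
\|u\|^2=\langle r,u\rangle=\sum_{G\in\mathcal T^*\setminus\mathcal T}\langle r,u_G\rangle\le\Lambda\|u\|\max_{G\in\mathcal T^*}\|\Pi_Gr\| .
$$

The forward step thus reduces $E$ by at least $\epsilon E/(2\Lambda^2)=2\gamma E$.

Define $\Psi=(1+\gamma)^{|\mathcal T|}E$. Removals do not increase $\Psi$. Each round multiplies it by at most $(1+\gamma)(1-2\gamma)\le e^{-\gamma}$. Also, $E\le\Psi\le e^{10}E$.

**Step 4: There cannot be $I$ such rounds.** Suppose that $\sqrt E>2\sigma$. Then $\mathcal T^*\setminus\mathcal T$ is nonempty. Let $a$ be the largest value of $\|p_G^*\|$ on it. Deleting these terms from the fit of $\mathcal T^*$ shows that $\sqrt E\le\sigma+ka$, so $\sqrt E\le2ka$. On the other hand, (10) and (11) give $a\le2\Lambda\sqrt E$.

Hence $E$ always lies in $(\sigma^2,4\sigma^2]$ or in one of at most $k$ intervals $[a^2/(4\Lambda^2),\,4k^2a^2]$ with $a>0$. It follows that $\Psi$ lies in a union of at most $k+1$ intervals, each with endpoint ratio at most $16e^{10}k^2\Lambda^2$. A sequence that shrinks by a factor $e^{-\gamma}$ at each step has at most

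$$
(k+1)\Big(1+\frac{13+2\log(k\Lambda)}{\gamma}\Big)\le I
$$

terms in this union. The initial value and the $I$ rounds give $I+1$ terms, which is a contradiction.

The output therefore has sample risk at most $(1+\epsilon)\sigma^2$. Both $\hat w$ and $w^*$ have fewer than $n$ nonzero entries. Applying (3) for $(\mathbf x,y)$ to each of them gives

$$
\mathcal R(\hat w)\le(1+\epsilon)\frac{1+\delta}{1-\delta}\,\mathcal R(w^*)\le(1+\epsilon)^2\,\mathcal R(w^*)\le(1+3\epsilon)\,\mathcal R(w^*).\qquad∎
$$

## APPENDIX E
## PROOFS OF THE COROLLARIES AND PROPOSITION 1

*Proof of Corollary 1:* The pair $(\mathbf x,y)$ is a linear image of a random sign and an independent Gaussian vector, so it is regular. Moreover, $\mathbf\Sigma=\mathbf W+\mu\mu^\top/4\in\mathcal M(g,h+1)$. A direction $w$ with separation $d$ has

$$
\mathcal R(w)=(1-w^\top\mu/2)^2+w^\top\mathbf Ww\ge\frac1{1+d^2/4},
$$

with equality after the best rescaling of $w$. Theorem 3 gives $\mathcal R(\hat w)\le(1+3\epsilon)/(1+\Delta_k^2/4)<1$, so $\hat w^\top\mu>0$. Since $\Delta_k\ge2$, the separation $d$ of $\hat w$ satisfies

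$$
d^2\ge\frac{\Delta_k^2-12\epsilon}{1+3\epsilon}\ge(1-6\epsilon)\Delta_k^2 .
$$

The error of the rule is $\Phi(-d/2)$. ∎

*Proof of Corollary 2:* The rule is $\mathrm{sign}(w^\top(\mathbf x-\hat c))$ with $w=\hat{\mathbf D}^{-1}\hat\mu$. For the analysis, change coordinates so that $\mathbf W=\mathbf I$, and use the Euclidean norm. Then $\|\mu\|=\Delta$. By Theorem 2, the eigenvalues of $\hat{\mathbf D}^{-1}$ lie in $[1-\epsilon,1+\epsilon]$.

Let $c_0$ be the midpoint of the class means. With probability at least $1-P^{-2}$, both $\|\hat\mu-\mu\|$ and $2\|\hat c-c_0\|$ are $O(\sqrt{P/N})$, and hence at most $\epsilon\Delta$. Then $\|w-\mu\|\le3\epsilon\Delta$, and

$$
\frac{w^\top\mu}{\|w\|}\ge\|w\|-\|w-\mu\|\ge(1-6\epsilon)\Delta .
$$

Each class mean therefore lies on the correct side of the decision boundary, at distance at least $(1-7\epsilon)\Delta/2$. ∎

*Proof of Proposition 1:* Put $\beta=1-1/(10n)$. Split the support of $v$ into $h+1$ sets of size $g$. Let $\mathbf Q$ be the orthogonal projection onto the span of the restrictions of $v$ to these sets. Then

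$$
\mathbf I-\beta vv^\top=(\mathbf I-\beta\mathbf Q)+\beta(\mathbf Q-vv^\top).
$$

The first term is positive definite and block diagonal with blocks of size at most $g$. The second is positive semidefinite of rank $h$. So this matrix and its principal submatrices belong to $\mathcal M(g,h)$.

Use the assumed algorithm to regress each coordinate on the other $P$. Under the first distribution, every risk is at least 1. Under the second, the precision matrix is $\mathbf I+(10n-1)vv^\top$. A coordinate in the support of $v$ then has a predictor on $n-1$ variables with risk at most $1/10$, so with probability $0.9$ the returned risk is at most $0.4$.

With $O(\log P)$ further samples, all $P+1$ risks can be estimated within a factor $1\pm0.3$ with probability $0.9$. The test reports the second distribution when some estimate is below $0.6$. ∎
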